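# Bridge Filters and the Cost of Filtered Lanczos Iterations on Random Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior eigenvalues of a large symmetric matrix $A$ are commonly computed by running the Lanczos algorithm on $p(A)$, where $p$ is a middle-pass polynomial filter. This paper asks whether middle-pass is the right shape. The question is settled asymptotically for the unrestarted single-vector algorithm in exact arithmetic, when the eigenvalues are independent random variables, a narrow interval contains about $k$ of them, the filter is fixed in advance, and $O(k)$ steps are allowed. Let $N$ be the degree at which a Chebyshev polynomial has $k$ zeros in the interval. From a Gaussian starting vector, the optimal cost for middle-pass filters is $2N$ matrix-vector products. The optimal cost over all polynomials is $\gamma N$, where $\gamma\in(1.18,1.2)$ is the constant of a Bernstein-type extremal problem. It is approached by step-shaped filters whose transition region contains the wanted eigenvalues. If a prefilter may rescale the components of the starting vector by factors subexponential in $k$, then $N$ products and $k$ steps are optimal and can be approached together, while middle-pass filters still need $2N$ products.

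**Key words.** polynomial filtering, Lanczos algorithm, interior eigenvalues, Bernstein inequality, prefiltering

**AMS subject classifications.** 65F15, 65F50, 41A17

## 1. Introduction.

Calculations in electronic structure and many-body physics often require all eigenvectors of a symmetric matrix $A$ whose eigenvalues lie in a short interior interval. The plain Lanczos algorithm needs a very long basis for this task. Replacing $A$ by a polynomial $p(A)$ shortens the basis, at the price of several products with $A$ in each step.

In [14], $p$ approximates a base filter made of constant pieces joined by smooth "bridges." For an interior interval the filter is of middle-pass type. It is adjusted to take equal values at the two ends of the interval and to map the wanted eigenvalues to the top of the spectrum of $p(A)$. A second polynomial, the prefilter, may be applied once to the starting vector. Later filtered Lanczos codes [1, 5, 10, 13] keep the middle-pass shape.

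We ask how many products this shape costs, and whether another shape costs fewer. A middle-pass filter maps the interval two-to-one onto its image. It is known that distinct eigenvalues can be merged as a result [10]. We show, for the random spectra of section 2.1, that the folding costs a factor of two even when no eigenvalues are merged. It is cheaper to take a low-pass or high-pass filter and *place the wanted eigenvalues on its bridge*. They are then interior eigenvalues of $p(A)$, but they are spread far apart. We determine the best constant that any polynomial can reach, with and without a prefilter.

The underlying principle is that Lanczos finds eigenvalues where they are sparser than the equilibrium distribution, whether or not they are extreme. It was made precise by Kuijlaars [9] for a given limiting spectrum. Here we optimize over the spectral transformation. Filter costs for subspace iteration are studied in [12]. The idea of following one filtering step by widely spaced Chebyshev iterates is that of Guan and Zhang [6], who support it by experiments and an operation count. It has roots in filter diagonalization [11]. For that part, our contribution is a convergence proof and a matching lower bound. We know of no earlier use of bridge filters for this purpose, nor of an earlier sharp bound over all filters.

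Section 2 states the result and prepares the tools. Sections 3 and 4 prove the lower and upper bounds, and section 5 gives two explicit filters.

## 2. The cost of polynomial filtering.

**2.1. The model and the main result.** All limits are taken as $n\to\infty$. The real symmetric $n\times n$ matrix $A$ has orthonormal eigenvectors $u_i$ and eigenvalues $\cos t_i$. The angles $t_i$ are independent, with a fixed density $\varrho$ that is continuous and positive on $[0,\pi]$. The wanted eigenvalues are those with angles in
$$W=[t_*-h,\ t_*+h],$$
where $t_*\in(0,\pi)$ is fixed and $h\to0$. Set
$$k=2hn\varrho(t_*),\qquad N=\frac{\pi k}{2h},$$
and assume that $\log n=o(k)$. The number of wanted eigenvalues is $(1+o(1))k$ in probability. When $\varrho$ is constant, $N=n$, the number of steps after which unfiltered Lanczos terminates.

A *scheme* consists of a nonrandom real polynomial $p$ of degree at most $d$, a nonrandom number of steps $m=O(k)$, and a starting vector $v=\sum v_iu_i$. It spends $md$ products to build
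$$\mathcal K=\{q(p(A))v:\ \deg q<m\}.$$
We write
$$P(t)=p(\cos t),\qquad y_i=P(t_i),\qquad c_i=\cos^2\angle(u_i,\mathcal K).$$
Shifting and scaling $p$ does not change $\mathcal K$. The scheme *converges weakly* if
$$\frac1k\sum_{t_j\in W}(1-c_j)\to0$$
in probability. It *converges strongly* if $n^C\max_{t_j\in W}(1-c_j)\to0$ in probability for every $C$.

A *Gaussian* start is a standard normal vector independent of $A$. A start is *tempered* if
$$\frac1k\log\frac{\max_i|v_i|}{\min_i|v_i|}\to0$$
in probability. A tempered start may depend on $A$ in any way. A Gaussian start is tempered, since the ratio is at most $n^2$ with probability tending to one.

With $p$ scaled so that $P([0,\pi])=[-1,1]$, we call it *middle-pass* if two conditions hold.

- **(M1)** $P(t_*-h)-P(t_*+h)\to0$.
- **(M2)** Whenever $\delta\to0$ and $\delta/h\to\infty$, the set of values taken exactly once by $P$ on $[t_*-\delta,t_*+\delta]$ has measure tending to zero.

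The first is the balancing condition of [14]. The second holds if the side lobes die out, so that $P(t_*-\delta)-P(t_*+\delta)\to0$. It also holds if they sweep the same range on both sides.

We call $p$ a *bridge filter* if $P$ is strictly monotone on $W$ and its values on $W$ are taken nowhere else in $[0,\pi]$.

Finally, let $\mathcal E$ be the set of real entire functions of exponential type at most 1 with $|f|\le1$ on $\mathbb R$. Let $\mathcal B$ consist of those $f\in\mathcal E$ for which $|f(0)|<1$ and $x(f(x)-f(0))\ge0$ on $\mathbb R$. Define
$$\frac1\gamma=\sup_{f\in\mathcal B}\frac{f'(0)}{\sqrt{1-f(0)^2}}. \tag{1}$$

**Theorem 2.1.** *We have $1.18<\gamma<1.2$. In the above model the following statements hold for every $\varepsilon>0$.*

(i) *A weakly convergent scheme with a middle-pass filter and a tempered start has $\liminf md/N\ge2$. Some middle-pass scheme with a Gaussian start converges strongly and has $\limsup md/N\le2+\varepsilon$.*

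(ii) *A weakly convergent scheme with any filter and a Gaussian start has $\liminf md/N\ge\gamma$. Some scheme with a bridge filter and a Gaussian start converges strongly and has $\limsup md/N\le\gamma+\varepsilon$.*

(iii) *A weakly convergent scheme with any filter and a tempered start has $\liminf md/N\ge1$ and $\liminf m/k\ge1$. Some strongly convergent scheme has both upper limits at most $1+\varepsilon$. Its start is tempered, and is obtained by applying a prefilter of degree $o(N)$ to a Gaussian vector.*

In the constructions for (i) and (ii), the constant in $m=O(k)$ depends on $\varepsilon$.

Strong convergence is enough to compute the eigenpairs. If $\sin\angle(u_j,\mathcal K)\le\eta$, then $A$ has a Ritz value $\vartheta$ on $\mathcal K$ within $2\eta$ of $\cos t_j$. The refined Ritz vector [7], which minimizes $\|(A-\vartheta I)x\|_2$ over unit vectors of $\mathcal K$, has residual at most $4\eta$. With probability tending to one, each wanted eigenvalue is at least $n^{-3}$ away from all others, so this vector has error $O(n^3\eta)$. The extraction takes $m=o(N)$ further products.

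**2.2. Counting converged eigenvectors.** Let $d\omega=dy/(\pi\sqrt{1-y^2})$ on $[-1,1]$, and let $\|\cdot\|_\infty$ be the maximum norm on this interval.

**Lemma 2.2.** *There is an absolute constant $C$ with the following property. Fix $K\ge1$ and $\varepsilon>0$, and let $z_1,\dots,z_M$ be independent with a common law $\nu\le K\omega$. With probability tending to one as $M\to\infty$, uniformly in $\nu$, the Lagrange basis polynomials of these nodes satisfy*
$$\max_j\|L_j\|_\infty\le\exp\big((C\sqrt{K-1}+\varepsilon)M\big).$$

*Proof.* The functions $\log|y-\cdot|$, for $y\in[-1,1]$, are bounded in $L^4(\omega)$ and have $\omega$-mean $-\log2$. Put $V(y)=\int\log|y-z|\,d\nu(z)$. Since $\int(d\nu/d\omega-1)^2d\omega\le K-1$, the Cauchy–Schwarz inequality gives $|V+\log2|\le\frac C2\sqrt{K-1}$.

Conditionally on $z_j$, the fourth moment inequality shows that
$$\Big|\sum_{i\ne j}\log|z_j-z_i|-(M-1)V(z_j)\Big|\le M^{7/8}$$
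except with probability $O(M^{-3/2})$. A union bound then controls the denominators of all the $L_j$.

For the numerators, replace $\log|y-z|$ by the larger function $\log\max(|y-z|,\eta)$. This changes $V$ by $O(K\sqrt\eta)$. The new function is bounded and Lipschitz, so the law of large numbers holds uniformly in $y$, and omitting one term has a negligible effect. Taking $\eta$ small completes the proof. ∎

Now let $\mu$ be a probability measure with masses $\mu_i$ at finitely many distinct points $y_i\in[-1,1]$. Let $\phi_l$ be its orthonormal polynomials, and put
$$c_i=\max_{\deg q<m}\frac{\mu_i\,q(y_i)^2}{\|q\|_\mu^2}=\mu_i\sum_{l<m}\phi_l(y_i)^2. \tag{2}$$
For $\mu_i=v_i^2/\|v\|_2^2$ these are the squared cosines of section 2.1. The first expression shows that deleting some points, and renormalizing, can only increase the $c_i$ of the others.

**Lemma 2.3.** *Let $m\to\infty$, suppose that $\|q\|_\infty\le\Lambda\|q\|_\mu$ whenever $\deg q\le m$, and let $J\subset[-1,1]$ be an interval. Here $\mu$, $\Lambda$, and $J$ may vary with $m$.*

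(a) *If $\log\Lambda=o(m)$, then $\sum_{y_i\in J}c_i=m\,\omega(J)+o(m)$.*

(b) *If $\log\Lambda=O(m)$ and $|J|\to0$, then $\sum_{y_i\in J}c_i=o(m)$.*

*Proof.* Part (a) is a standard argument; compare [15]. Comparison with the monic Chebyshev polynomial shows that the monic orthogonal polynomial of degree $m$ has maximum norm at most $2^{1-m}\Lambda$. By a theorem of Erdős and Turán [3], monic polynomials with all zeros in $[-1,1]$ and norm $2^{-m}e^{o(m)}$ have limiting zero distribution $\omega$.

The sum of the $r$th powers of these zeros is the trace of the $r$th power of the $m\times m$ Jacobi matrix. Its $l$th diagonal entry equals $\langle y^r\phi_l,\phi_l\rangle_\mu$ for $l<m-r$. The trace therefore differs from $\sum c_iy_i^r$ by at most $2r$. Hence $m^{-1}\sum c_i\delta_{y_i}\to\omega$ weakly. The convergence is uniform over intervals because $\omega$ has no atoms.

For (b), the sum is the trace, with respect to $\langle\cdot,\cdot\rangle_\mu$, of the form $\int_Jq^2d\mu$ on polynomials of degree less than $m$. The eigenvalues of this form lie in $[0,1]$. Fix $y_0\in J$ and let $r=\lceil\varepsilon m\rceil$. Bernstein's growth bound gives $|q(z)|\le5^m\|q\|_\infty$ for $|z-y_0|\le1$. If $q$ has an $r$-fold zero at $y_0$, the Schwarz lemma yields
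$$\max_J|q|\le|J|^r5^m\Lambda\|q\|_\mu=o(1)\|q\|_\mu.$$
Such polynomials form a subspace of codimension $r$, so the trace is at most $r+o(m)$. Now let $\varepsilon\to0$. ∎

**2.3. The load of a filter.** For an interval $I\subset[0,\pi]$ on which $|P|\le1$, define the *load*
$$D_I(y)=\sum_{t\in I,\ P(t)=y}\frac{d\sqrt{1-y^2}}{|P'(t)|}.$$
If $I$ shrinks to $t_*$, a change of variables shows that the values $\{y_i:t_i\in I\}$ have intensity (expected counting measure)
$$(1+o(1))\frac Nd\,D_I\,d\omega. \tag{3}$$
The same change of variables gives
$$\int D_W\,d\omega=\frac{2hd}\pi=\frac{dk}N. \tag{4}$$
The proofs compare (3) with the distribution $m\,d\omega$ of Lemma 2.3. This amounts to comparing the load with the cost $md/N$.

Two elementary couplings will be used. Suppose that each of the $n$ indices contributes at most one point, independently and with the same law, and that the total intensity is $\sigma$. Let $\nu$ be a probability measure. If $\sigma\ge\tau\nu$, we can *thin* the points to intensity $\tau\nu$ by independent deletions. If $\sigma\le\tau\nu$ and $\tau\le n$, we can *complete* them to intensity $\tau\nu$ by giving auxiliary points to some indices that have none. In either case the resulting number of points is binomial with mean $\tau$. Given this number, the points are independent with law $\nu$.

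We also use *local limits*. Suppose that $P$ is uniformly bounded on $\mathbb R$. For any real sequence $s$, we have $|P(s+x/d)|\le Ce^{|\operatorname{Im}x|}$. A subsequence of these functions therefore converges, locally uniformly with all derivatives, to a real entire function of type at most 1. Recall that
$$f'^2+f^2\le1\quad\text{on }\mathbb R\qquad(f\in\mathcal E); \tag{5}$$
see [2, Chapter 11]. The constant (1) measures how much (5) improves at a level that is crossed only once.

**2.4. The constant $\gamma$.** We need Kershaw's inequality [8],
$$\frac{\Gamma(x+1)}{\Gamma(x+s)}>\Big(x+\frac s2\Big)^{1-s},\qquad x>0,\quad 0<s<1. \tag{6}$$

**Proposition 2.4.** *We have $5/6<1/\gamma<0.846$.*

*Proof of the upper bound.* Let $f\in\mathcal B$ and $y_0=f(0)$. The function $(f(2\pi u)-y_0)/u$ is entire of type at most $2\pi$, and it is bounded and nonnegative on $\mathbb R$. By the Fejér–Riesz–Akhiezer theorem [2, section 7.5], such a function equals $|g(u)|^2$ on $\mathbb R$, with $g$ entire of type at most $\pi$. Thus $|g(u)|\le Ce^{\pi|\operatorname{Im}u|}$, and
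$$|g(0)|^2=2\pi f'(0),\qquad |g(\pm u)|^2\le\frac{1\mp y_0}u\quad(u>0).$$

Let $\alpha,\beta>0$ with $\alpha+\beta=s=3/5$. On the circles $|u|=j+4/5$, the reflection and Stirling formulas give $g(u)\Gamma(\alpha-u)\Gamma(\beta+u)=O(|u|^{s-1})$. Dividing by $u$ and summing residues, we obtain
$$g(0)\Gamma(\alpha)\Gamma(\beta)=\sum_{j\ge0}(-1)^j\frac{\Gamma(j+s)}{j!}\left[\frac{g(j+\alpha)}{j+\alpha}+\frac{g(-j-\beta)}{j+\beta}\right].$$
The modulus of the right side is at most $\sqrt{1-y_0}\,Z(\alpha)+\sqrt{1+y_0}\,Z(\beta)$, where
$$Z(\alpha)=\sum_{j\ge0}\frac{\Gamma(j+s)}{j!}(j+\alpha)^{-3/2}.$$
Since $Z(0+)=\infty$, we can choose $\alpha$ to make these two terms equal. With $Y=Z/\Gamma^2$, this gives
$$\frac{f'(0)}{\sqrt{1-y_0^2}}\le\frac2\pi\,Y(\alpha)Y(\beta). \tag{7}$$

We claim that $Y$ is log-concave on $(0,s)$. Write
$$Y(\alpha)=\frac{\Gamma(s)\sqrt\alpha\,X(\alpha)}{\Gamma(1+\alpha)^2},\qquad X(\alpha)=1+\sum_{j\ge1}\frac{\Gamma(j+s)}{\Gamma(s)\,j!}\Big(\frac\alpha{j+\alpha}\Big)^{3/2}.$$
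Each function $\xi=\alpha/(j+\alpha)$ is concave and satisfies $0\le\xi'\le\xi/\alpha$. Hence $X''\le3(X-1)/(4\alpha^2)$. Also $X\le1+s^{5/2}\zeta(3/2)<3$. It follows that
$$(\log X)''\le\frac{X''}X\le\frac1{2\alpha^2}=-(\log\sqrt\alpha)''.$$
Since $\Gamma$ is log-convex, the claim follows. The right side of (7) is therefore at most $(2/\pi)Y(0.3)^2$.

The first three terms of $Z(0.3)$ sum to less than $9.871$. By (6) and convexity, the others sum to less than $\int_{2.8}^\infty u^{-1.9}du<0.440$. As $\Gamma(0.3)^2>8.949$, we conclude that
$$\frac1\gamma\le\frac2\pi\Big(\frac{10.311}{8.949}\Big)^2<0.846.$$

*Proof of the lower bound.* Define $f(2\pi u)=u\,g(u)^2$, where now
$$g(u)=\frac{\pi\,(8/13-u^2)}{\Gamma(7/4+u)\Gamma(7/4-u)}=\frac{u^2-8/13}{u^2-9/16}\;\frac{\Gamma(u+1/4)}{\Gamma(u+3/4)}\,\sin\pi(u+\tfrac14).$$
The function $g$ is even and entire of type $\pi$. For $u\ge\sqrt{8/13}$, the second expression and (6) give $ug(u)^2<1$.

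On $(0,\sqrt{8/13})$ put $\Phi=\log(ug^2)$. The first expression and the log-convexity of $\Gamma$ give $\Phi''\le-u^{-2}-13/2<-8$. Direct evaluation gives $\Phi(0.3)<-0.002$ and $|\Phi'(0.3)|<0.13$. Consequently $\Phi\le-0.002+0.13^2/16<0$ on this interval. Thus $f\in\mathcal B$, and
$$f'(0)=\frac{\pi\,(8/13)^2}{2\,\Gamma(7/4)^4}=0.8337\ldots>\frac56.\qquad∎$$

## 3. Lower bounds.

Consider a weakly convergent scheme with a tempered start. Since $\sum_ic_i=\dim\mathcal K\le m$, we have $\liminf m/k\ge1$. Also $p$ is nonconstant for large $n$, so the $y_i$ are almost surely distinct.

Let $R_0$ be $2$, $\gamma$, or $1$ in parts (i), (ii), and (iii) of Theorem 2.1, respectively. Suppose for contradiction that $md/N\to R<R_0$ along a subsequence. Since $d$ is only a bound on the degree, we may increase it and assume that $R\ge1/2$. Then
$$d\asymp1/h,\qquad m\asymp k\asymp N/d.$$
We pass to further subsequences without comment.

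**3.1. Localization.** The filter may behave arbitrarily far from $W$. The first step is to find a neighborhood of $W$ on which its range has stabilized.

**Lemma 3.1.** *There are intervals $T^-\subset T\subset T^+$ centered at $t_*$, with half-lengths $\delta/2$, $\delta$, $2\delta$, where $\delta\to0$ and $\delta/h\to\infty$, such that the following holds. If $p$ is scaled so that $P(T)=[-1,1]$, then $P$ is uniformly bounded on $\mathbb R$, and both $P(T^-)$ and $P(T^+)$ tend to $[-1,1]$.*

*Proof.* First scale $p$ so that $P([0,\pi])=[-1,1]$. We claim that, with probability tending to one, the $y_i$ include $m+1$ independent points whose common law is at most $K\omega$, for a fixed $K$.

If $\max|P'|=o(d)$, the intensity of the $y_i$ has density at least $n\min\varrho/\max|P'|\gg m$ throughout $[-1,1]$. Thinning to the uniform law proves the claim.

Otherwise there is a nonconstant local limit $f$ at some points $s\in[0,\pi]$. Choose a finite union $U$ of compact intervals on which $f'\ne0$, lying on a side of the origin for which $s+U/d\subset[0,\pi]$. Its total length can be any fixed number. We make it so large that the expected number of angles in $s+U/d$ exceeds $2m$. The values of $P$ at these angles have a law with uniformly bounded density, which again proves the claim.

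Interpolate at these $m+1$ points. Lemma 2.2 and temperedness give $\log\Lambda=O(m)$ in Lemma 2.3, with probability tending to one. Part (b) of that lemma and weak convergence then imply that $|P(W)|\ge c>0$.

Now consider the intervals centered at $t_*$ with half-lengths $2^jh^{2/3}$, where $1\le2^j\le h^{-1/3}$. The lengths of their images increase with $j$ and lie in $[c,2]$. Some three consecutive lengths must therefore differ by $o(1)$. Take the corresponding intervals as $T^-,T,T^+$. The final rescaling is by a factor of at most $2/c$. ∎

We keep this scaling for the rest of the section.

**Lemma 3.2.** *There are $\eta_n\to0$ such that, uniformly for $|y|\le1-\eta_n$, every term of $D_T(y)$ is at least $1-o(1)$, and $D_T(y)\ge\gamma-o(1)$.*

*Proof.* By a diagonal argument it suffices to treat $|y|\le1-\eta$ for fixed $\eta>0$. Since $d\delta\to\infty$, Lemma 3.1 shows that every local limit at points of $T$ belongs to $\mathcal E$. A sequence of terms violating the first assertion would thus produce a function violating (5).

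If $y$ is taken at least twice in $T$, then $D_T(y)\ge2-o(1)$, and $\gamma<2$. If it is taken just once, at $s$, then $s\in T^-$ for large $n$. Moreover, $P-y$ has constant and opposite signs on the two components of $T\setminus\{s\}$, each of which has length at least $\delta/2$. For any local limit $f$ at such points, either $f(x)$ or $f(-x)$ belongs to $\mathcal B$. Definition (1) now gives the second assertion. ∎

**3.2. Proof of the lower bounds.** In all three cases, $D_T\ge R_0-o(1)$ outside a set of $\omega$-measure $o(1)$. This follows from Lemma 3.2, together with (M2) in case (i). Since $R<R_0$, formula (3) lets us thin the values $\{y_i:t_i\in T\}$ to independent points with law at most $(1+o(1))\omega$. There are at least $m+1$ of them with probability tending to one.

Delete all eigenvalues with $t_i\notin T$, and let $\tilde c_i\ge c_i$ be the resulting numbers (2). Lemma 2.2 and temperedness now give $\log\Lambda=o(m)$. With $J=P(W)$, Lemma 2.3(a) yields
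$$\sum_{t_i\in T,\ y_i\in J}\tilde c_i=m\,\omega(J)+o(m). \tag{8}$$
This holds in probability, and also in expectation because the sum is at most $m$. Weak convergence implies that
$$m\,\omega(J)\ge(1-o(1))k. \tag{9}$$

*Cases (i) and (iii).* By Lemma 3.2, $D_W\ge1-o(1)$ on $J$, apart from a set of $\omega$-measure $o(1)$. An interior point of $J$ that is taken only once in $W$ must lie between $P(t_*-h)$ and $P(t_*+h)$. Under (M1), the bound therefore improves to $2-o(1)$. In both cases (4) gives
$$dk/N\ge R_0\,\omega(J)-o(1).$$
Multiplying by $m/k$ and using (9), we get $R\ge R_0$, a contradiction.

*Case (ii).* A Gaussian start treats wanted and unwanted eigenvalues with the same filtered value alike. Precisely, the $v_i$ are independent standard normal variables, independent of the angles. Hence, for $t\in T$,
$$\mathbb E[\tilde c_1\mid t_1=t]=e(P(t))$$
for some function $e$ with values in $[0,1]$.

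The number of wanted eigenvalues divided by $k$ is uniformly integrable. Weak convergence therefore gives $\mathbb E\sum_{t_j\in W}(1-\tilde c_j)=o(k)$. By (3), this means that $\int(1-e)D_W\,d\omega\to0$. The lower bound on $D_W$ then implies
$$\int_J(1-e)\,d\omega\to0.$$
Taking expectations in (8), and using (3) and Lemma 3.2, we find
$$m\,\omega(J)+o(m)=(1+o(1))\frac Nd\int_Je\,D_T\,d\omega\ \ge\ \frac Nd\big(\gamma\,\omega(J)-o(1)\big).$$
By (9), $\omega(J)$ stays away from zero. Thus $R\ge\gamma$, again a contradiction. ∎

## 4. Filters that approach the bounds.

**4.1. The base filter function.** As in [14], we first select a base filter and then approximate it by a polynomial. Here the base filter is an entire function of the scaled variable $x=d(t-t_*)$.

**Lemma 4.1.** *Let $F\in\mathcal E$ satisfy $F'(x)=O(x^{-2})$ on $\mathbb R$. There are polynomials $p$ of degree at most $d$ such that $|P|\le1$ and*
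$$P(t)=F(d(t-t_*))+O(1/d)$$
*uniformly on $[0,\pi]$. Moreover, $P(t_*+x/d)\to F(x)$ locally uniformly with all derivatives.*

*Proof.* By the Paley–Wiener theorem, the Fourier transform of $F'$ vanishes outside $[-1,1]$. Hence
$$Q(t)=d\sum_{l\in\mathbb Z}F'\big(d(t-t_*+2\pi l)\big)$$
is a trigonometric polynomial of degree at most $d$. On $[0,\pi]$,
$$Q(t)-Q(-t)=d\,F'(d(t-t_*))+O(1/d).$$
A suitable primitive of the left side is a cosine polynomial with the stated error. Division by $1+O(1/d)$ makes $|P|\le1$. The last assertion holds because $F$ is the only possible local limit at $t_*$. ∎

Our base filters are built with
$$\chi(x)=\Big(\frac{\sin x}x\Big)^2,\qquad S(x)=\frac1\pi\int_0^x\chi(s/2)\,ds.$$
The function $\chi$ has type 2. The function $S$ belongs to $\mathcal E$ and increases strictly from $-1$ to $1$.

**4.2. Convergence.** Fix $0<a<b$ and $R>0$, and set
$$d=\lceil a/h\rceil,\qquad m=\lfloor RN/d\rfloor,\qquad W'=[t_*-b/d,\ t_*+b/d].$$
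Then $W\subset W'$ for large $n$, and
$$md/N\to R,\qquad m/k\to\pi R/(2a). \tag{10}$$

**Lemma 4.2.** *Suppose that $|P|\le1$ and $\limsup_n\operatorname{ess\,sup}D_{W'}<R$.*

(a) *If the distance between $P(W)$ and $P([0,\pi]\setminus W')$ is at least a fixed $c>0$, then the scheme converges strongly from a Gaussian start.*

(b) *Without this assumption, there is a nonrandom polynomial $p_0$ of degree $o(N)$ such that, for Gaussian $v$, the start $p_0(A)v$ is tempered and gives strong convergence.*

*Proof.* By (3), the values $\{y_i:t_i\in W'\}$ can be completed to intensity $R_1(N/d)\omega$ for some $R_1<R$. Let $M$ be the resulting number of nodes. For a small fixed $\eta>0$ and $r=\lfloor\eta k\rfloor$, we have $M+2r\le m$ with probability tending to one.

By Lemma 2.2, the Lagrange polynomials of these nodes are bounded on $[-1,1]$ by a number $\Lambda\ge1$ with $k^{-1}\log\Lambda\to0$ in probability. For $t_j\in W$, the polynomial $L_j$ equals 1 at $y_j$ and vanishes at every other $y_i$ with $t_i\in W'$.

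For (a), take $q(y)=L_j(y)\big(1-(y-y_j)^2/4\big)^r$, which has degree less than $m$. It shows that
$$\tan\angle(u_j,\mathcal K)\le\Lambda\,(1-c^2/4)^r\,\|v\|_2/|v_j|.$$
With probability tending to one, this is exponentially small in $k$ for all wanted $j$. Since $\log n=o(k)$, convergence is strong.

For (b), a diagonal argument provides nonrandom integers $\ell=o(k)$ with $(\log\Lambda+\log n)/\ell\to0$ in probability. Consider the piecewise linear function on $[0,\pi]$ equal to 4 on $W$ and to 2 outside $W'$. Its Lipschitz constant is $O(1/h)$. By Jackson's theorem, it is approximated within $1/2$ by $w(\cos t)$ for some polynomial $w$ of degree $O(1/h)$.

Put $p_0=w^\ell$. Its degree is $O(\ell/h)=o(N)$. Its values on $[-1,1]$ differ by a factor of at most $3^\ell$, so the new start is tempered. Taking $q=L_j$ gives
$$\tan\angle(u_j,\mathcal K)\le\Lambda\,(5/7)^\ell\,\|v\|_2/|v_j|,$$
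and strong convergence follows from the choice of $\ell$. ∎

**4.3. Bridge filters.** The next result reduces the design of a bridge filter to inequalities for one function.

**Proposition 4.3.** *Let $f\in\mathcal E$ satisfy*
$$\sqrt{1-f^2}<Rf'\quad\text{on }[-a,a], \tag{11}$$
$$\inf_{x\ge b}f(x)>f(a),\qquad\sup_{x\le-b}f(x)<f(-a)\qquad\text{for every }b>a. \tag{12}$$
*Then some scheme with a bridge filter and a Gaussian start converges strongly and satisfies* (10).

*Proof.* Choose $b>a$ so that the inequality in (11) holds on $[-b,b]$. For small $\eta>0$, put $\tilde x=(1-2\eta)x$ and
$$F(x)=\chi(\eta x)f(\tilde x)+(1-\chi(\eta x))S(\tilde x).$$
Then $F\in\mathcal E$ and $F'(x)=O(x^{-2})$. As $\eta\to0$, $F$ tends to $f$ locally uniformly with its derivative. So $F$ satisfies the inequality in (11) on $[-b,b]$ when $\eta$ is small.

Since $f(a)<1$, both $f(\tilde x)$ and $S(\tilde x)$ exceed $f(a)$ by a fixed amount for all large $x$, uniformly in small $\eta$. Together with local convergence, this gives $\inf_{x\ge b}F>F(a)$ for small $\eta$. The left side is treated in the same way.

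Fix such an $\eta$ and apply Lemma 4.1. For large $n$, the resulting $P$ is increasing on $W'$, and $p$ is a bridge filter. The load $D_{W'}$ has at most one term, which is uniformly less than $R$. Lemma 4.2(a) applies. ∎

To prove the upper bound in Theorem 2.1(ii), let $R>\gamma$. Choose $f_0\in\mathcal B$ with $\sqrt{1-f_0(0)^2}<Rf_0'(0)$, and choose $x_0$ with $S(x_0)=f_0(0)$. For small $\eta>0$, the function
$$f(x)=(1-\eta)f_0(x)+\eta S(x+x_0)$$
satisfies the inequality in (11) near the origin. Outside any neighborhood of the origin, $f(x)-f(0)$ has the sign of $x$ and is bounded away from zero. Hence (11) and (12) hold for small $a$, and Proposition 4.3 applies.

**4.4. Middle-pass filters and prefilters.** For the upper bound in part (i), take
$$F(x)=\chi(\eta x)\cos((1-2\eta)x)$$
with $\eta$ small. Then $F(0)=1$, $|F|<1$ elsewhere, $F$ vanishes at infinity, and $-F''(0)>(1-2\eta)^2$. Choose $b$ so small that $-F''>(1-2\eta)^2$ on $[-b,b]$ and $\sup_{|x|\ge b}F=F(b)$. Let $a=b/2$.

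Scale the polynomial of Lemma 4.1 so that $\max P=1$. It satisfies (M1), (M2), and the separation condition of Lemma 4.2(a). For large $n$, we still have $|P|\le1$, and $P$ is concave on $W'$ and attains its maximum there. Integrating $2P'P''$ from the maximum point gives
$$P'^2\ge2(1-2\eta)^2d^2(1-P)\ge(1-2\eta)^2d^2(1-P^2)\quad\text{on }W'.$$
Each value is taken at most twice in $W'$, so $D_{W'}\le2/(1-2\eta)$. Any $R>2$ is therefore attained for small $\eta$.

For the upper bound in part (iii), let $a<b<\pi/2$ and take
$$F(x)=\chi(\eta x)\sin((1-2\eta)x).$$
As $\eta\to0$, the ratio $\sqrt{1-F^2}/F'$ tends to 1 uniformly on $[-b,b]$. Lemmas 4.1 and 4.2(b) thus apply with any $R>1$. By (10), taking $R$ near 1 and $a$ near $\pi/2$ makes both $md/N$ and $m/k$ close to 1. In this scheme the prefilter removes the unwanted components, and $p$ only spreads the wanted eigenvalues over its range. The proof of Theorem 2.1 is complete. ∎

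## 5. Two explicit filters.

Approaching $\gamma$ may require a large ratio $m/k$. The following examples, in the same model and with a Gaussian start, show that bridge filters already gain with short bases.

Let $\operatorname{Si}(x)=\int_0^x s^{-1}\sin s\,ds$. Both examples have the form $f=\varphi/H$, where $\varphi$ is odd, $|\varphi|\le H$, and $\varphi'>0$ on $[0,a]$. If $\varphi+R^2\varphi''\le0$ on $[0,a]$, then $\varphi^2+R^2\varphi'^2$ decreases there. In that case (11) reduces to
$$\varphi(a)^2+R^2\varphi'(a)^2>H^2. \tag{13}$$

**5.1. The undamped step.** Take $\varphi=\operatorname{Si}$, $H=\operatorname{Si}(\pi)$, $a=\pi/2$, and $R=1.96$. The Taylor bounds
$$\varphi\le x-\frac{x^3}{18}+\frac{x^5}{600},\qquad\varphi''\le-\frac x3+\frac{x^3}{30}$$
give $\varphi+R^2\varphi''\le0$ on $[0,a]$. Inequality (13) reads $3.435\ldots>3.429\ldots$. Condition (12) holds because $\operatorname{Si}$ increases on $[0,\pi]$ and
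$$\min_{x\ge\pi}\operatorname{Si}(x)=\operatorname{Si}(2\pi)=1.418\ldots>1.370\ldots=\operatorname{Si}(\pi/2).$$

No special construction is needed here. Let $p$ be the truncated Chebyshev series of the step function $\operatorname{sign}(\cos t_*-\lambda)$. The classical description of the Gibbs phenomenon [16, Chapter II] gives $P(t)=(2/\pi)\operatorname{Si}(d(t-t_*))+o(1)$ uniformly on $[0,\pi]$. After scaling, Lemma 4.2(a) applies directly.

This filter converges with asymptotically $1.96k$ steps and $1.96N$ products. The plain least-squares approximation to a step, Gibbs oscillations included, is therefore cheaper than every middle-pass filter.

**5.2. A steeper bridge.** Take $\varphi=\operatorname{Si}(x)+\frac12\sin x$, $H=2.1$, $a=0.7$, and $R=1.42$. On $[0,a]$ we have $\varphi\le3x/2$ and $\varphi''\le-5x/6+7x^3/60$, so $\varphi+R^2\varphi''\le0$. Inequality (13) reads $4.428\ldots>4.41$.

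It remains to bound $\varphi$. On $[0,\pi]$ it is concave, with maximum $2.095\ldots$. On $[\pi,2\pi]$ it is at most $\operatorname{Si}(\pi)$, and it decreases on $[\pi,3\pi/2]$. The representation
$$\operatorname{Si}(x)=\frac\pi2-\int_0^\infty e^{-xs}\,\frac{\cos x+s\sin x}{1+s^2}\,ds$$
gives $|\varphi(x)-\pi/2|\le(1/4+x^{-2})^{1/2}$ for $x\ge1$. Hence $|\varphi|<2.1$ everywhere. Also $\varphi>1.02$ on $[\pi,\infty)$, while $\varphi(a)=1.003\ldots$. This proves (12).

Proposition 4.3 now gives convergence with fewer than $3.2k$ steps and asymptotically $1.42N$ products. This is 29% below the lower bound for middle-pass filters.

## 6. Conclusion.

For independent random eigenvalues, a narrow interior interval, and a basis of $O(k)$ vectors, the optimal cost of filtered Lanczos is $2N$ with a middle-pass filter. It is $\gamma N$ with an arbitrary filter and a Gaussian start, and $N$ when a tempered prefilter is allowed. In this model, the usual balanced middle-pass design is therefore not the cheapest way to make the wanted eigenvalues converge.

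The results are asymptotic and assume exact arithmetic, and no numerical experiments are reported. The prefilter of Lemma 4.2(b) requires a working precision that grows with the problem. Restarted and block iterations, and spectra with dependent eigenvalues, are not covered.
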